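\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\GE}{\Gamma_{\mathrm{E}}}
\newcommand{\mU}{\mathtt{U}}
\newcommand{\mS}{\mathtt{S}}
\newcommand{\mL}{\mathtt{L}}
\newcommand{\mc}{\mathtt{c}}
\newcommand{\md}{\mathtt{d}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\Mt}{\mathbf{M}_\tau}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Spectral asymptotics of the single layer operator on polygons in the standard and the weak inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotics of the individual eigenvalues and eigenfunctions of the Laplace single layer operator on a simple closed polygon of diameter less than one. We treat both the $L^2$ inner product and the weak $H^{-1}$ inner product used in multigrid smoothers. In each case the frequency of the $n$th eigenfunction is the $n$th root of an explicit secular equation, up to an error $O(1/n)$. The corners scatter the eigenfunctions with phase shifts that are rational functions of the angles, and the weak inner product changes the sign of every phase shift. As an application, either spectrum determines the regular $m$-gon among such polygons with at most $m$ vertices.
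\end{abstract}

\section{Introduction}\label{sec:intro}

Boundary integral equations of the first kind for planar Dirichlet problems have the Laplace single layer operator $\Lambda$ as their principal part. Since $\Lambda$ has order minus one, its small eigenvalues belong to oscillatory functions, and a Richardson iteration in $L^2$ does not smooth the error. Bramble, Leyk and Pasciak \cite{BLP94} overcame this by working in the $H^{-1}$ inner product. Gemmrich, Gopalakrishnan and Nigam \cite{GGN12} extended the analysis of the resulting multigrid method to acoustic scattering by polygons. They also computed extreme eigenfunctions in both inner products, on a circle and on a square, and observed that smooth and oscillatory eigenfunctions trade places.

On a circle this has an exact explanation: both eigenvalue problems are solved by the Fourier modes, and the weak inner product reverses their order. We ask what it does on a polygon. Are the eigenfunctions asymptotically the same functions in the opposite order, and if not, what are they?

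Much is known about related problems. On smooth curves, individual eigenvalues are described by Rozenblum's theory of pseudodifferential operators on the circle \cite{R78}; see \cite{JKM26} for recent work on layer potentials on smooth boundaries. For potential type operators on Lipschitz boundaries there is a leading order Weyl law \cite{RT06}, which does not see corners. Corner contributions to the determinant of the closely related Neumann jump operator are studied in model cases in \cite{K26}. We know of no earlier asymptotic formula that resolves individual eigenvalues of $\Lambda$ on a polygon, in either inner product.

The work closest to ours is that of Levitin, Parnovski, Polterovich and Sher \cite{LPPS22}. They approximate the Steklov eigenvalues of a curvilinear polygon with angles less than $\pi$ by those of a quantum graph. Galkowski, Malagutti and Wang \cite{GMW26} have since sharpened the error term. These results do not apply here, because $\Lambda^{-1}$ is essentially the sum of the interior and the exterior Dirichlet-to-Neumann maps, which do not commute. The outcome is different as well. For example, a right angle reflects Steklov waves completely, whereas here it reflects one quarter of the energy.

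Our aim is to answer the question for every simple closed polygon of diameter less than one, convex or not. The answer is governed by the function
\begin{equation}\label{eq:delta}
\delta(\alpha)=\frac{\pi}{6}\,\frac{(\pi-\alpha)^2}{\alpha\,(2\pi-\alpha)} .
\end{equation}
Let $x$ be the signed arc length from a corner of angle $\alpha$. On the two adjacent edges, an eigenfunction of high frequency $q$ is close in $L^2$ to a combination of
\begin{equation}\label{eq:phases}
\cos\bigl(q|x|\pm\delta(\alpha)\bigr)\qquad\text{and}\qquad
\sgn(x)\sin\bigl(q|x|\mp2\delta(\alpha)\bigr).
\end{equation}
The upper signs belong to the $L^2$ inner product and the lower signs to the weak one. Matching these expressions around the polygon gives a secular equation, and Theorem~\ref{thm:main} shows that its $n$th root is the $n$th frequency up to $O(1/n)$. In contrast to the circle, the difference of the two frequency sequences never tends to zero. On a square, the $n$th eigenfunctions of the two problems are exactly orthogonal for all large $n\equiv0,3 \pmod 4$. All results concern the continuous problems that underlie the matrices of \cite{GGN12}.

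The plan of gluing exact corner solutions into approximate eigenfunctions is taken from \cite{LPPS22}, and the reduction of a wedge problem to a difference equation is classical \cite{M58,SF90}. One must then show that no eigenvalue has been missed. In \cite{LPPS22} this is done by bracketing and comparison with sloshing problems. We use a trace formula instead, which we prove by the moment method of Kac, Murdock and Szeg\H{o} \cite{KMS53}.

Let us fix the setting. The polygon $\Gamma$ has length $L$, diameter less than one, and vertices $v_1,\dots,v_m$ with interior angles $\alpha_j\in(0,2\pi)\setminus\{\pi\}$. The edge $\Gamma_j$ runs from $v_j$ to $v_{j+1}$ and has length $\ell_j$, with indices taken modulo $m$. We put
\[
\delta_j=\delta(\alpha_j),\qquad \Theta=\sum_j\delta_j,\qquad
\nu=\min_j\frac{\pi}{\max(\alpha_j,2\pi-\alpha_j)}\in(\tfrac12,1).
\]
Arc length identifies $\Gamma$ with $\R/L\mathbb{Z}$, and $H^s$ denotes the periodic Sobolev spaces. The operator
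\[
\Lambda\sigma(z)=-\frac1{2\pi}\int_\Gamma\ln|z-z'|\,\sigma(z')\,ds_{z'},\qquad z\in\Gamma,
\]
has the well known properties \cite{McL00,V84}
\begin{equation}\label{eq:facts}
c\|\sigma\|_{H^{-1/2}}^2\le\langle\Lambda\sigma,\sigma\rangle\le C\|\sigma\|_{H^{-1/2}}^2,
\qquad \Lambda:L^2\to H^1\text{ is an isomorphism}.
\end{equation}
Here and below, constants depend only on $\Gamma$ unless indicated otherwise. With $Af=f-f''$, the weak inner product is $(\sigma,\theta)_{-1}=(A^{-1}\sigma,\theta)_{L^2}$. The two eigenvalue problems are
\begin{equation}\label{eq:evp}
\Lambda\theta_n^+=\mu_n\,\theta_n^+
\qquad\text{and}\qquad
\Lambda\theta_n^-=\lambda_n\,A^{-1}\theta_n^- ,
\end{equation}
where $\mu_0\ge\mu_1\ge\cdots$ and $\lambda_0\le\lambda_1\le\cdots$. We take $\theta_n^\pm$ real with unit $L^2$ norm, and define the \emph{frequencies}
\[
\omega_n^+=\frac1{2\mu_n},\qquad \omega_n^-=2\lambda_n,\qquad
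N^\pm(q)=\#\{n\ge0:\omega_n^\pm\le q\}.
\]
By \eqref{eq:facts}, the frequencies are the eigenvalues of two positive self-adjoint operators with compact inverses. The first is $P^+=(2\Lambda)^{-1}$ in $\mathcal{H}^+=L^2$, with domain $H^1$. The second is $P^-=2\Lambda A$ in $\mathcal{H}^-=H^1$, with domain $H^2$ and eigenvectors $A^{-1}\theta_n^-$.

In Section~\ref{sec:model} we solve the problem for a single corner and set up the secular equation. Section~\ref{sec:analysis} contains the construction of approximate eigenfunctions and the trace formula, and ends with the main theorem. In Section~\ref{sec:examples} we compare the two inner products, bound the number of sign changes from below, and work out regular polygons.

\section{A scattering model}\label{sec:model}

\subsection{Corner solutions}

Let $\alpha$ be one of the angles of $\Gamma$ and let $\beta=2\pi-\alpha$. Let $\Sigma$ consist of two rays from the origin that divide the plane into sectors of openings $\alpha$ and $\beta$. We write $x$ for the signed arc length on $\Sigma$, $r$ for the distance to the origin, and $[\partial_nu]$ for the sum of the outward normal derivatives from the two sides. If $u$ is a single layer potential, then $[\partial_nu]$ is its density. Rescaling the frequency to one and dropping the lower order term of $A$, we are led to harmonic functions with
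\begin{equation}\label{eq:model}
[\partial_nu^+]=2u^+,\qquad [\partial_nu^-]=-2\,(u^-)''\qquad\text{on }\Sigma\setminus\{0\}.
\end{equation}
To treat even and odd solutions together, let
\[
(\cs,\phi)=\bigl(\cos,\delta(\alpha)\bigr)\qquad\text{or}\qquad(\cs,\phi)=\bigl(\sin,-2\delta(\alpha)\bigr).
\]
With Euler's gamma function $\GE$, we set
\begin{equation}\label{eq:aF}
a(s)=\frac{\cs(\alpha s/2)\,\cs(\beta s/2)}{\cs(\pi s/2)^2},\qquad F(s)=\GE(s)\cs(\pi s/2).
\end{equation}
For $t>0$ we have $a(it)=(1+e^{-\alpha t})(1+e^{-\beta t})/(1+e^{-\pi t})^2$ in the even case, and the same formula with minus signs in the odd case. The integrals of $\ln(1+e^{-t})$ and $\ln(1-e^{-t})$ over $(0,\infty)$ are $\pi^2/12$ and $-\pi^2/6$. Hence in both cases
\begin{equation}\label{eq:phi}
\int_0^\infty\ln a(it)\,dt=\phi .
\end{equation}
Finally, put $\nu^+=\nu$, $\nu^-=1$ and $\vartheta_0=\min(\alpha,\beta)/4$.

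\begin{lemma}\label{lem:corner}
There are continuous functions $u^\pm$ on $\R^2$ that are harmonic off $\Sigma$, are $C^2$ in each closed sector away from the origin, and satisfy \eqref{eq:model}. They are even with respect to the bisector if $\cs=\cos$ and odd if $\cs=\sin$. Moreover:
\begin{enumerate}
\item[(i)] $\nabla u^\pm=O(r^{-3/4})$ as $r\to0$, and $u^-|_\Sigma\in H^2_{\mathrm{loc}}(\Sigma)$.
\item[(ii)] Let $(x,y)$ be Cartesian coordinates along and across the ray $x>0$. Put $R=u^\pm-e^{-|y|}\cs(x\pm\phi)$ within the angle $\vartheta_0$ of this ray, and $R=u^\pm$ at angular distance more than $\vartheta_0$ from both rays. In these regions, off $\Sigma$,
\[
|\nabla^kR|\le C\,r^{-\nu^\pm-k}\qquad\text{for } r\ge1,\ k=0,1,2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $a$ is even, has only real zeros and poles, and is positive on the imaginary axis. It has no zeros or poles in $|\Re s|<\nu$. In every vertical strip, $a-1$ decays exponentially as $|\Im s|\to\infty$. For $|b|<\nu$ and $b<\Re s<b+1$, define
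\[
G(s)=\exp\Bigl(\frac1{2i}\int_{\Re z=b}\ln a(z)\,\cot\pi(s-z)\,dz\Bigr).
\]
By Cauchy's theorem these definitions agree, so $G$ is holomorphic and nonzero in $-\nu<\Re s<1+\nu$. The residue at $z=s$ gives
\begin{equation}\label{eq:diff}
G(s)=a(s)\,G(s+1).
\end{equation}
This continues $G$ to a meromorphic function with only real poles. Since $\cot\pi s\to\mp i$ exponentially as $\Im s\to\pm\infty$, it follows from \eqref{eq:phi} and \eqref{eq:diff} that
\begin{equation}\label{eq:Ginf}
G(s)=e^{-i\phi\sgn\Im s}+O(e^{-c|\Im s|}),\qquad|\Im s|\ge1,
\end{equation}
in every vertical strip.

Consider the sector of opening $\psi\in\{\alpha,\beta\}$, with polar angle $|\varphi|\le\psi/2$ oriented so that $\varphi=\psi/2$ is the ray $x>0$. We define
\begin{equation}\label{eq:MB}
u^\pm=\frac1{2\pi i}\int_{\mathcal{C}}M^\pm(s)\cs(s\varphi)\,r^{-s}\,ds,
\end{equation}
where, by \eqref{eq:diff},
\begin{equation}\label{eq:M}
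M^\pm(s):=\frac{F(s)\,G(\pm s)}{\cs(\psi s/2)}
=\GE(s)\,\frac{\cs((2\pi-\psi)s/2)}{\cs(\pi s/2)}\,G(1\pm s).
\end{equation}
The path $\mathcal{C}$ is polygonal and passes through $-4-i\infty$, $-4-i$, $s_0$, $-4+i$, $-4+i\infty$, with $s_0=1/4$. By Stirling's formula the integrand is $O(|s|^{-9/2})$. We may therefore differentiate twice under the integral sign, up to the rays. The function is harmonic and has the stated parity, and its values on the rays do not depend on $\psi$.

We check \eqref{eq:model} on the ray $x>0$. The addition theorems give
\[
\frac{\cs'}{\cs}\Bigl(\frac{\alpha s}2\Bigr)+\frac{\cs'}{\cs}\Bigl(\frac{\beta s}2\Bigr)
=\frac2{a(s)}\,\frac{\cs'}{\cs}\Bigl(\frac{\pi s}2\Bigr).
\]
Also $F(s+1)=s\,\GE(s)\cs'(\pi s/2)$ and $F(s+2)=-s(s+1)F(s)$. Hence
\begin{align*}
\tfrac12[\partial_nu^\pm]&=\frac1{2\pi i}\int_{\mathcal{C}}F(s+1)\,G(1\pm s)\,r^{-s-1}\,ds,\\
u^+&=\frac1{2\pi i}\int_{\mathcal{C}-1}F(s+1)\,G(1+s)\,r^{-s-1}\,ds,\\
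-(u^-)''&=\frac1{2\pi i}\int_{\mathcal{C}+1}F(s+1)\,G(1-s)\,r^{-s-1}\,ds.
\end{align*}
No poles lie between the respective paths, so \eqref{eq:model} holds.

For (i), move $s_0$ to $-1/4$. The only possible pole is at $s=0$, and it contributes the same constant in both sectors. The remaining integral is $O(r^{1/4})$ with gradient $O(r^{-3/4})$. This also proves continuity at the origin. The trace of $u^-$ has the integrand $F(s)G(-s)r^{-s}$, and here we move $s_0$ to $-1-b$ with $1/2<b<\nu$. We cross one simple pole, at $0$ in the even case and at $-1$ in the odd case. So the trace is a multiple of $1$ or of $x$, plus a function whose $k$th derivative is $O(|x|^{1+b-k})$ for $k\le2$. It therefore lies in $H^2_{\mathrm{loc}}$.

For (ii), let $\vartheta=\psi/2-\varphi$. If $\vartheta\le\vartheta_0$, the Mellin inversion formula for the exponential function gives
\[
e^{-|y|}\cs(x\pm\phi)=\frac1{2\pi i}\int_{\mathcal{C}}\GE(s)\cs\bigl((\tfrac\pi2-\vartheta)s\pm\phi\bigr)\,r^{-s}\,ds .
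\]
By \eqref{eq:Ginf}, the difference between this integrand and that of \eqref{eq:MB} decays exponentially in vertical strips, together with its angular derivatives. At angular distance more than $\vartheta_0$ from the rays, the integrand of \eqref{eq:MB} itself does so. In both regions we may straighten the path in the integral for $R$ and move it to the right. By the first expression in \eqref{eq:M}, the only possible pole of $M^+$ in $(0,1)$ is a simple one at $\pi/\max(\alpha,\beta)\ge\nu$. By the second, the only possible pole of $M^-$ in $(0,3/2)$ is a simple one at $1$. Moving the path just past these points proves (ii).
\end{proof}

\subsection{The secular equation}

We now assemble the corners. A number $q\in\R$ and an amplitude vector $\mc=(c_j,\tilde c_j)_{j=1}^m\in\mathbb{C}^{2m}$ define a piecewise sinusoid
\begin{equation}\label{eq:wave}
p(x)=c_j\,e^{iqx}+\tilde c_{j+1}\,e^{iq(\ell_j-x)}\qquad\text{on }\Gamma_j,
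\end{equation}
where $x$ is the distance from $v_j$. Define unitary matrices $\mU^\pm(q)$ by
\[
[\mU^\pm(q)\mc]_j=\mS_j^\pm\begin{bmatrix}e^{iq\ell_{j-1}}c_{j-1}\\ e^{iq\ell_j}\tilde c_{j+1}\end{bmatrix},
\qquad
\mS_j^\pm=e^{\mp i\delta_j}\begin{bmatrix}\cos3\delta_j&\pm i\sin3\delta_j\\ \pm i\sin3\delta_j&\cos3\delta_j\end{bmatrix}.
\]
The matrix $\mS_j^\pm$ has the eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $e^{\pm2i\delta_j}$ and $e^{\mp4i\delta_j}$. Thus, for $q>0$, the equation $\mU^\pm(q)\mc=\mc$ says that $p$ is a combination of the functions \eqref{eq:phases} at every vertex. We then call $p$ a \emph{wave}. The secular equation is
\begin{equation}\label{eq:secular}
\det\bigl(I-\mU^\pm(q)\bigr)=0,
\end{equation}
and the multiplicity of a root is the dimension of the kernel.

To number the roots we use the counting function from the theory of quantum graphs \cite{KS99}. If $e^{i\gamma_k}$, $0\le\gamma_k<2\pi$, are the eigenvalues of $\mU^\pm(q)$, put
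\begin{equation}\label{eq:count}
\Nt^\pm(q)=\frac{Lq\mp\Theta}{\pi}+\sum_{k=1}^{2m}\Bigl(\frac12-\frac{\gamma_k}{2\pi}\Bigr).
\end{equation}
This is an integer, because $\det\mU^\pm(q)=e^{2i(Lq\mp\Theta)}$. We have $\mU^\pm(q)=\mU^\pm(0)e^{iq\mL}$ with a positive diagonal matrix $\mL$ of edge lengths, so the eigenvalues move strictly counterclockwise. Hence $\Nt^\pm$ is a right continuous step function that jumps at each root by its multiplicity. We number the roots by
\[
q_n^\pm=\min\{q:\Nt^\pm(q)\ge n+1\}.
\]
In particular $q_n^\pm=\pi n/L+O(1)$. We drop the sign $\pm$ when an argument applies to both problems.

\begin{lemma}\label{lem:graph}
As $Q\to\infty$,
\begin{equation}\label{eq:mean}
\int_0^Q\Bigl(\Nt^\pm(q)-\frac{Lq\mp\Theta}\pi\Bigr)dq=O(1).
\end{equation}
Furthermore, one can choose waves $p_n$ belonging to the roots $q_n$, with bounded amplitudes, so that for large $k,l$ both $(p_k,p_l)_{L^2}$ and $(p_k'/q_k,p_l'/q_l)_{L^2}$ differ from the entries of the identity matrix by $O(1/(k+l))$. Derivatives are taken edge by edge.
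\end{lemma}

\begin{proof}
For $\Im q>0$ we have $\|\mU(q)\|\le e^{-\ell_{\min}\Im q}$, so
\begin{equation}\label{eq:h}
h(q)=\tr\ln(I-\mU(q))=-\sum_{l\ge1}\frac1l\tr\mU(q)^l
\end{equation}
is holomorphic there. Its imaginary part is bounded, and at real points other than roots $-\pi^{-1}\Im h$ is the sum in \eqref{eq:count}. The bound $|h(q)|\le2m\,|\ln(1-e^{-\ell_{\min}\Im q})|$ is integrable along vertical half lines. Cauchy's theorem in the half strip over $[0,Q]$ now gives \eqref{eq:mean}.

Let $\mc,\md$ be the amplitudes of waves with roots $q,q'>0$. Products of terms in \eqref{eq:wave} that travel in opposite directions integrate to $O(1/(q+q'))$. In both inner products, the other terms add up to $\sum_i\mc_i\overline{\md_i}\int_0^{\mL_{ii}}e^{\mathrm{i}(q-q')x}dx$. For $q\ne q'$ this equals
\[
\frac{(\mU(q)\mc,\mU(q')\md)-(\mc,\md)}{i(q-q')}=0 .
\]
For $q=q'$ it equals $(\mL\mc,\md)$. We choose a basis of each kernel that is orthonormal in this inner product.
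\end{proof}

\section{Asymptotic Analysis}\label{sec:analysis}

\subsection{Preliminary Steps}

We first turn each wave into an approximate eigenvector.

\begin{lemma}\label{lem:quasi}
For large $n$ there is an $f_n$ in the domain of $P^\pm$ such that the residual $e_n=(P^\pm-q_n)f_n$ satisfies
\[
\|e_n\|_{\mathcal{H}^\pm}\le Cn^{-\nu^\pm}.
\]
The products $(f_k,f_l)_{\mathcal{H}^\pm}$ differ from the entries of the identity matrix by $O(\min(k,l)^{-1/2})$. In addition,
\begin{align}
\|f_n-p_n\|_{L^2}&\le Cn^{-1/2},\quad |(e_k,f_l)_{L^2}|\le C(kl)^{-\nu}&&\text{for }P^+,\label{eq:plus}\\
\|q_n^{-1}Af_n-p_n\|_{L^2}&\le Cn^{-1/2}&&\text{for }P^-.\label{eq:minus}
\end{align}
\end{lemma}

\begin{proof}
Write $q=q_n$ and $p=p_n$. In Cartesian coordinates along and across $\Gamma_j$, put $w_j=e^{-q|y|}p(x)$. Since $p$ is a wave, there is a combination $u_j$ of the even and odd corner solutions $u^\pm(q(z-v_j))$, with bounded coefficients, whose leading terms in Lemma~\ref{lem:corner}(ii) are $w_{j-1}$ and $w_j$. All these functions satisfy $[\partial_nu]=2qu$ in the case of $P^+$, and $[\partial_nu]=-2u''/q$ in the case of $P^-$.

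Cover $\Gamma$ by small disjoint discs about the vertices and thin disjoint rectangles along the edges that stop short of the vertices. Choose smooth functions $\chi_j$ and $\tilde\chi_j$, independent of $n$ and compactly supported in these discs and rectangles, whose total sum is one near $\Gamma$. Define
\[
u=\sum_j(\chi_ju_j+\tilde\chi_jw_j).
\]
Near $v_j$ we have $u=u_j$. In a fixed neighborhood of the rest of $\Gamma_j$,
\[
u=w_j+\chi_j(u_j-w_j)+\chi_{j+1}(u_{j+1}-w_j).
\]
By Lemma~\ref{lem:corner}(ii), the two differences are $O(q^{-\nu^\pm})$ in $C^2$ on either side of $\Gamma_j$. Outside all these neighborhoods, $u$ itself obeys this bound. Hence the function $g=-\Delta u$, computed off $\Gamma$, has support in a fixed ball $B$ and satisfies $\|g\|_\infty\le Cq^{-\nu^\pm}$.

By Lemma~\ref{lem:corner}(i) the vertices do not contribute to Green's formula. With the Newton potential $\mathcal{E}$ and the single layer potential $\mathcal{S}$, we get
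\begin{equation}\label{eq:green}
u=\mathcal{E}g+\mathcal{S}[\partial_nu]\quad\text{in }\R^2,\qquad
\|\mathcal{E}g\|_{H^1(\Gamma)}\le Cq^{-\nu^\pm}.
\end{equation}
On $\Gamma$ we have $u-p=\sum_j\chi_j\rho_j(qx)$, where $x$ is measured from $v_j$. The functions $\rho_j$ are bounded in $L^2(\R)$ because $\nu^\pm>1/2$. In the case of $P^-$ they are also bounded in $H^2$ of each half line. Thus, edge by edge,
\begin{equation}\label{eq:close}
q^{-k}\|(u-p)^{(k)}\|_{L^2}\le Cq^{-1/2}
\end{equation}
for $k=0$, and in the case of $P^-$ also for $k=1,2$.

For $P^+$ we take $f_n=u|_\Gamma$. Multiplication by a smooth function preserves the condition $[\partial_nu]=2qu$. So \eqref{eq:green} reads $f_n=\mathcal{E}g+2q\Lambda f_n$ on $\Gamma$. Hence $f_n\in H^1$, and $e_n=P^+\mathcal{E}g$ is $O(q^{-\nu})$ in $L^2$ by \eqref{eq:facts}.

For $P^-$ we take $f_n=q^{-1}u|_\Gamma\in H^2$. Now $[\partial_nu]=-2u''/q+\tilde g$, where $\tilde g=O(q^{-2})$ comes from tangential derivatives of the $\chi_j$. Then \eqref{eq:green} gives
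\[
e_n=2\Lambda f_n-\mathcal{E}g-\Lambda\tilde g,
\]
which is $O(q^{-1})$ in $H^1$. In both cases the comparison with $p_n$ and the statement on inner products follow from \eqref{eq:close} and Lemma~\ref{lem:graph}.

It remains to prove the second bound in \eqref{eq:plus}. Write $u^{[l]}$ and $g^{[l]}$ for the functions $u$ and $g$ with index $l$. Then
\[
(e_k,f_l)=(\mathcal{E}g^{[k]},P^+f_l)=\int_B g^{[k]}\,\overline{\mathcal{S}P^+f_l},
\qquad
\mathcal{S}P^+f_l=\tfrac12\bigl(u^{[l]}-\mathcal{E}g^{[l]}\bigr)+\mathcal{S}e_l .
\]
By Lemma~\ref{lem:corner}, $|u(z)|\le Ce^{-q\operatorname{dist}(z,\Gamma)}+C\sum_j(q|z-v_j|)^{-\nu}$. So all three terms of $\mathcal{S}P^+f_l$ are $O(l^{-\nu})$ in $L^1(B)$, and the bound follows.
\end{proof}

The following standard fact converts approximate eigenvectors into eigenvalues.

\begin{lemma}\label{lem:match}
Suppose that $f_1,\dots,f_M$ have Gram matrix at least $\frac12I$ and that $\|(P-t_k)f_k\|\le\varepsilon$, where $t_1\le\dots\le t_M$. Then there are indices $i_1<\dots<i_M$ with $|\omega_{i_k}-t_k|\le2\sqrt M\varepsilon$.
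\end{lemma}

\begin{proof}
Remove from $f_k$ its components along the eigenvectors with $|\omega_i-t_k|>2\sqrt M\varepsilon$. This changes $f_k$ by at most $1/(2\sqrt M)$, so the vectors remain linearly independent. Their coefficient matrix in the eigenbasis has a nonzero $M\times M$ minor. A nonzero term in the expansion of this minor provides distinct indices, and sorting them preserves the bound.
\end{proof}

\subsection{A Trace Formula}

Next we show that $N^\pm$ and $\Nt^\pm$ agree on average. We work in the Fourier basis $L^{-1/2}e^{i\xi x}$, $\xi\in(2\pi/L)\mathbb{Z}$. Let $D^+$ be the diagonal operator with entries $|\xi|$ for $\xi\ne0$ and $1$ for $\xi=0$, and define $K$ by
\[
2\Lambda=(D^+)^{-1/2}(I+K)(D^+)^{-1/2}.
\]
By \eqref{eq:facts}, $K$ is self-adjoint with spectrum in a compact subset of $(-1,\infty)$. Let $x_j$ be the arc length coordinate of $v_j$, and let $a_j$ be the function \eqref{eq:aF} for $\alpha=\alpha_j$.

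\begin{lemma}\label{lem:kernel}
The matrix entries of $K$ satisfy $|K(\xi,\eta)|\le C(1+|\xi|+|\eta|)^{-1}$ and
\begin{equation}\label{eq:K}
K(\xi,\eta)=\frac{2\pi}L\sum_je^{-i(\xi-\eta)x_j}H_j(\xi,\eta)+O(|\xi\eta|^{-3/2}),\qquad\xi\eta\ne0 .
\end{equation}
Each $H_j$ is continuous for $\xi\eta\neq0$, homogeneous of degree $-1$, and bounded by $C/(|\xi|+|\eta|)$. Its $l$-fold iterated kernel on $\R$ satisfies
\begin{equation}\label{eq:iter}
H_j^{(l)}(1,1)+H_j^{(l)}(-1,-1)=\frac1{2\pi}\sum_{\cs}\int_\R\bigl(a_j(it)-1\bigr)^l\,dt,\qquad l\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, $(2D^+)^{-1}$ has the kernel $-\frac1{2\pi}\ln|2\sin(\pi(x-y)/L)|$. Let $k(x,y)$ be the kernel of $\Lambda-(2D^+)^{-1}$. In coordinates centered at $(x_j,x_j)$, it is the sum of a smooth function and
\[
k_j(x,y)=-\frac1{4\pi}\ln\frac{x^2+y^2-2|xy|\cos\alpha_j}{(|x|+|y|)^2}\ \text{ for }xy<0,\qquad k_j=0\ \text{ otherwise}.
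\]
Call a function, periodic or compactly supported, \emph{regular} if it is continuous and is smooth on each closed cell of a finite rectangular grid. Its derivatives of order at most two in each variable are finite measures. So its Fourier transform is $O((1+|\xi|)^{-2}(1+|\eta|)^{-2})$.

Choose $\zeta\in C_c^\infty(0,\ell_{\min}/4)$ with $\int\zeta(\varrho)\,d\varrho/\varrho=1$. The functions $\kappa_j=k_j\,\zeta(|x|+|y|)$ are regular. Since $k_j$ is homogeneous of degree zero, the function
\[
k(x,y)-\sum_j\int_1^\infty\kappa_j\bigl(\varrho(x-x_j),\varrho(y-x_j)\bigr)\frac{d\varrho}\varrho
\]
is regular as well. Put $\hat\kappa_j(\xi,\eta)=\iint\kappa_j\,e^{-i\xi x+i\eta y}dx\,dy$ and
\[
H_j(\xi,\eta)=\frac{|\xi\eta|^{1/2}}\pi\int_0^\infty\hat\kappa_j(\xi/\varrho,\eta/\varrho)\frac{d\varrho}{\varrho^3}.
\]
With $w(t)=|t|^{1/2}(1+|t|)^{-2}$, the integrand together with the prefactor is bounded by $Cw(\xi/\varrho)w(\eta/\varrho)\varrho^{-2}$. The part $\varrho<1$ thus contributes $O(|\xi\eta|^{-3/2})$, which proves \eqref{eq:K}. The bounds for $H_j$ and $K$ follow from $w\le1$ and $\int_0^\infty w(\xi/\varrho)\varrho^{-2}d\varrho=C/|\xi|$. The entries $K(\xi,0)$ are estimated by the same integral.

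To prove \eqref{eq:iter} we drop the index $j$. Since $H(-\xi,-\eta)=H(\xi,\eta)$, the operator splits into even and odd parts. These are Mellin convolutions on $(0,\infty)$ with kernels $H(\xi,\eta)+\varsigma H(\xi,-\eta)$, where $\varsigma=1$ goes with $\cs=\cos$ and $\varsigma=-1$ with $\cs=\sin$. Their symbols are
\begin{align*}
&\int_0^\infty\bigl(H(1,\eta)+\varsigma H(1,-\eta)\bigr)\eta^{it-1/2}d\eta\\
&\qquad=\frac1\pi\int_0^\infty\!\!\int_0^\infty\bigl(\hat\kappa(\xi,\eta)+\varsigma\hat\kappa(\xi,-\eta)\bigr)\xi^{-it}\eta^{it}\,d\xi\,d\eta\\
&\qquad=\frac{4\varsigma}\pi\,|F(1+it)|^2\int_0^\infty k_j(x,-1)\,x^{it-1}dx .
\end{align*}
In the last step we used that the bracket equals $4\varsigma\iint_{x,y>0}\kappa(x,-y)\cs(\xi x)\cs(\eta y)$, and that
\[
\lim_{\varepsilon\downarrow0}\int_0^\infty e^{-\varepsilon\eta}\cs(\eta y)\,\eta^{it}d\eta=F(1+it)\,y^{-1-it}.
\]
These integrals are bounded by $C(t)/y$ and $|\kappa(x,-y)|\le Cxy$, so dominated convergence applies. Now
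\[
|F(1+it)|^2=\frac{\pi t\,(\cosh\pi t-\varsigma)}{2\sinh\pi t},\qquad
\int_0^\infty k_j(x,-1)x^{it-1}dx=\frac{\cosh(\pi-\alpha)t-1}{2t\sinh\pi t}.
\]
The second identity follows by continuation from the classical formula
\[
\int_0^\infty\ln(1+2x\cos\gamma+x^2)\,x^{s-1}dx=\frac{2\pi\cos\gamma s}{s\sin\pi s},\qquad|\gamma|<\pi,\ -1<\Re s<0 .
\]
The symbols are therefore
\[
\varsigma\,\frac{\cosh(\pi-\alpha)t-1}{\cosh\pi t+\varsigma}=a(it)-1,
\]
and Mellin inversion gives \eqref{eq:iter}.
\end{proof}

We use the averages
\[
\Mt(f)=\int_0^\infty f(q)\,\frac{\tau\,dq}{(\tau+q)^2}.
\]
Suppose that the $n$th point of a sequence $\pi n/L+O(1)$ is moved by $\varepsilon_n\to0$. Then $\Mt$ of the change in its counting function is bounded by
\begin{equation}\label{eq:move}
C\sum_n|\varepsilon_n|\,\frac{\tau}{(\tau+n)^2}\longrightarrow0\qquad(\tau\to\infty).
\end{equation}

\begin{lemma}\label{lem:trace}
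The integral $\Mt(N^\pm-Lq/\pi)$ converges absolutely, and it tends to $\mp\Theta/\pi$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
Put $D^-=A(D^+)^{-1}$, with entries $|\xi|+1/|\xi|$ for $\xi\ne0$. Substituting $\theta=A^{1/2}w$ in \eqref{eq:evp}, we may replace $P^-$ by the operator $(D^-)^{1/2}(I+K)(D^-)^{1/2}$ in $L^2$, defined as a form. For $D=D^\pm$ let
\[
X=\Bigl(\frac\tau{\tau+D}\Bigr)^{1/2},\qquad Y=\Bigl(\frac D{\tau+D}\Bigr)^{1/2},\qquad\Phi(z)=\frac z{1+z}.
\]
We have $(I+2\tau\Lambda)^{-1}=Y(I+XKX)^{-1}Y$ and $\tau(\tau+P^-)^{-1}=X(I+YKY)^{-1}X$. Consequently,
\begin{equation}\label{eq:dual}
\begin{aligned}
\frac\tau{\tau+P^+}-\frac\tau{\tau+D^+}&=Y\,\Phi(XKX)\,Y,\\
\frac\tau{\tau+P^-}-\frac\tau{\tau+D^-}&=-X\,\Phi(YKY)\,X.
\end{aligned}
\end{equation}

We begin with the moments for the first line. With $\xi_{l+1}=\xi_1$, let
\[
I_l(\tau)=\sum_{\xi_1,\dots,\xi_l}Y(\xi_1)^2\prod_{i=1}^lX(\xi_i)^2K(\xi_i,\xi_{i+1}).
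\]
In terms of $t_i=(1+|\xi_i|)/\tau$, the summand is at most
\[
C^l\tau^{-l}\min(t_1,1/t_1)\prod_i(t_i+t_{i+1})^{-1}.
\]
This function of the $t_i$ varies by a bounded factor on each lattice cell. It is integrable over $(0,\infty)^l$, as one sees in logarithmic variables. So the sum converges absolutely. Moreover, the terms for which some $|\xi_i|/\tau$ lies outside $[\varepsilon,1/\varepsilon]$ contribute an amount that tends to zero with $\varepsilon$, uniformly for large $\tau$.

In the other terms we insert \eqref{eq:K}, whose remainder is negligible. We obtain Riemann sums in $\eta_i=\xi_i/\tau$ with continuous amplitudes and the phases $\exp(-\mathrm{i}\sum_i\xi_i(x_{j_i}-x_{j_{i-1}}))$. Unless all $j_i$ are equal, the phase has bounded partial sums in one of the variables, and then the Riemann sum tends to zero. Therefore
\[
\lim_{\tau\to\infty}I_l(\tau)=\sum_j\int_{\R^l}W(\eta)\prod_iH_j(\eta_i,\eta_{i+1})\,d\eta,
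\]
where, after averaging over cyclic permutations,
\[
W(\eta)=\frac1l\sum_i\frac{|\eta_i|}{1+|\eta_i|}\prod_k\frac1{1+|\eta_k|}.
\]
Observe that $W(\varrho\eta)=-\frac1l\varrho\frac d{d\varrho}\prod_k(1+\varrho|\eta_k|)^{-1}$. Hence $\int_0^\infty W(\varrho\eta)\,d\varrho/\varrho=1/l$. The measure $\prod_iH_j(\eta_i,\eta_{i+1})\,d\eta$ is invariant under dilations. Integrating first along rays and using \eqref{eq:iter}, we find
\begin{equation}\label{eq:moments}
\lim_{\tau\to\infty}I_l(\tau)=\frac1{2\pi}\sum_j\sum_{\cs}\int_\R\frac{(a_j(it)-1)^l}l\,dt .
\end{equation}

Let $Z=XKX$ and write $\Phi(z)=z-z^2/(1+z)$. The operator $YZY$ is trace class. Indeed, for fixed $\tau$ the columns of its triangular part $|\xi|\ge|\eta|$ have norms $O(|\eta|^{-3/2})$, and the same holds for the rows of the remaining part. The operator $ZY$ is Hilbert--Schmidt with squared norm $I_2(\tau)$. Thus $Y\Phi(Z)Y$ is trace class, and $I_l(\tau)=\tr YZ^lY$.

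Since $X$ is a contraction, the spectra of all the operators $Z$ lie in one compact interval $J\subset(-1,\infty)$. We take $J$ to contain $0$ and the values of $a_j(it)-1$. If $1/(1+z)$ is replaced by a polynomial that is $\varepsilon$-close to it on $J$, the trace changes by at most $\varepsilon I_2(\tau)\le C\varepsilon$. Since $\int_0^{a-1}\Phi(z)\,dz/z=\ln a$, we conclude from \eqref{eq:moments} and \eqref{eq:phi} that
\[
\lim_{\tau\to\infty}\tr Y\Phi(XKX)Y=\frac1{2\pi}\sum_j\sum_{\cs}\int_\R\ln a_j(it)\,dt
=\frac1\pi\sum_j(\delta_j-2\delta_j)=-\frac\Theta\pi .
\]
If $X$ and $Y$ are interchanged, all bounds remain valid. The weight becomes $W(\varrho\eta)=\frac1l\varrho\frac d{d\varrho}\prod_k\frac{\varrho|\eta_k|}{1+\varrho|\eta_k|}$, which again has integral $1/l$ along rays. So the trace of the second line of \eqref{eq:dual} tends to $+\Theta/\pi$.

Finally we use Krein's trace formula \cite[Ch.~8]{Y92}. For two positive compact operators with trace class difference, the difference of their numbers of eigenvalues above $t$ is integrable over $t>0$, and its integral is the trace of the difference. So the traces in \eqref{eq:dual} equal $\Mt(N^\pm-N_D)$, where $N_D$ counts the eigenvalues of $D$. The numbers $|\xi|$ have the counting function $2\lfloor Lq/2\pi\rfloor+1$, which differs from $Lq/\pi$ by a periodic function of mean zero. By \eqref{eq:move}, $\Mt(N_D-Lq/\pi)\to0$.
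\end{proof}

\subsection{Asymptotics}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a simple closed polygon of diameter less than one, and let $q_n^\pm$ be the roots of \eqref{eq:secular}, numbered by means of \eqref{eq:count}. As $n\to\infty$,
\begin{equation}\label{eq:main}
\frac1{2\mu_n}=q_n^++O(n^{-2\nu}),\qquad 2\lambda_n=q_n^-+O(n^{-1}),
\end{equation}
where $2\nu>1$. Moreover, there are bounded coefficients $b_k=b_k^\pm(n)$ such that
\begin{equation}\label{eq:efun}
\Bigl\|\theta_n^\pm-\sum_kb_k\,p_k^\pm\Bigr\|_{L^2}\le Cn^{-1/2},
\end{equation}
where the sum runs over the boundedly many $k$ with $|q_k^\pm-q_n^\pm|\le n^{-1/2}$.
\end{theorem}

\begin{proof}
By \eqref{eq:count}, there is an $M$ such that every closed unit interval contains at most $M$ roots. Cut the sequence $(q_n)$ at all gaps longer than $1/M$. This produces clusters with at most $M$ members and diameter at most one. Apply Lemmas~\ref{lem:quasi} and~\ref{lem:match} to each sufficiently high cluster. Since the clusters are separated, we obtain a strictly increasing map $\iota$, defined for $n\ge n_0$, with
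\[
\omega_{\iota(n)}=q_n+O(n^{-\nu^\pm}).
\]

We claim that $\iota(n)=n$ for large $n$. Let $E(q)$ count the frequencies $\omega_i\le q$ whose index is not in the range of $\iota$. For large $q$,
\[
N(q)=\#\{n\ge n_0:\omega_{\iota(n)}\le q\}+E(q),\qquad
\Nt(q)=\#\{n\ge n_0:q_n\le q\}+n_0 .
\]
By \eqref{eq:mean} and Lemma~\ref{lem:trace}, $\Mt(N-\Nt)\to0$. With \eqref{eq:move} this gives $\Mt(E)\to n_0$. As $E$ is nondecreasing, $E(q)\to n_0$. So exactly $n_0$ indices are omitted by $\iota$, which proves the claim. The second formula in \eqref{eq:main} follows.

Now fix a high cluster, with index set $\mathcal{I}\ni n$. Let $\Pi$ be the orthogonal projection onto the eigenvectors with indices in $\mathcal{I}$. By the claim, all other frequencies have distance at least $1/(2M)$ from the cluster. Hence
\begin{equation}\label{eq:proj}
\|f_k-\Pi f_k\|_{\mathcal{H}^\pm}\le Cn^{-\nu^\pm},\qquad k\in\mathcal{I}.
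\end{equation}
The vectors $\Pi f_k$ thus form a basis of the range of $\Pi$, with Gram matrix $I+O(n^{-1/2})$. They satisfy $(P-q_k)\Pi f_k=\Pi e_k$. In the case of $P^+$, \eqref{eq:plus} and \eqref{eq:proj} give
\[
(\Pi e_k,\Pi f_l)=(e_k,f_l)-(e_k,f_l-\Pi f_l)=O(n^{-2\nu}),\qquad k,l\in\mathcal{I}.
\]
So $\|\Pi e_k\|=O(n^{-2\nu})$. Lemma~\ref{lem:match}, applied to the $\Pi f_k$, yields the first formula in \eqref{eq:main}.

In both cases we now know that $\|\Pi e_k\|=O(1/n)$. Expand the $n$th unit eigenvector of $P$ as $f=\sum_{k\in\mathcal{I}}b_k\Pi f_k$. Applying $P-\omega_n$ shows that $|b_k|\,|q_k-\omega_n|\le C/n$. The terms with $|q_k-q_n|>n^{-1/2}$ therefore have $b_k=O(n^{-1/2})$. For $P^+$, \eqref{eq:efun} follows from \eqref{eq:plus} and \eqref{eq:proj}. For $P^-$, \eqref{eq:facts} and \eqref{eq:proj} give
\[
\|A(I-\Pi)f_k\|_{L^2}\le C\|P^-(I-\Pi)f_k\|_{H^1}=C\|(I-\Pi)(q_kf_k+e_k)\|_{H^1}\le C .
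\]
Together with \eqref{eq:minus}, this shows that $q_n^{-1}Af=\sum_kb_kp_k+O(n^{-1/2})$ in $L^2$. The left side is a multiple of $\theta_n^-$, and the right side has norm $1+O(n^{-1/2})$. This proves \eqref{eq:efun}.
\end{proof}

\section{Examples and Consequences}\label{sec:examples}

All polygons in this section satisfy the assumptions of Theorem~\ref{thm:main}.

\subsection{Effect of the inner product}

On a circle of length $L$ one has $\omega_n^+=2\pi\lceil n/2\rceil/L$ and $\omega_n^-=\omega_n^++1/\omega_n^+$ for large $n$. Corners move the two sequences in opposite directions.

\begin{corollary}\label{cor:mean}
On every polygon,
\[
\lim_{M\to\infty}\frac1M\sum_{n<M}\bigl(L\omega_n^\pm-\pi(n+\tfrac12)\bigr)=\pm\Theta .
\]
In particular, $\omega_n^+-\omega_n^-$ has the positive mean value $2\Theta/L$.
\end{corollary}

\begin{proof}
The sequence $\pi(n+\frac12)/L$ has the counting function $\lfloor Lq/\pi+\frac12\rfloor$. Hence, by \eqref{eq:mean},
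\[
\sum_{n<M}\Bigl(q_n^\pm-\frac{\pi(n+\frac12)}L\Bigr)
=\int_0^{\pi M/L}\Bigl(\Bigl\lfloor\frac{Lq}\pi+\frac12\Bigr\rfloor-\Nt^\pm(q)\Bigr)dq+O(1)
=\pm\frac{\Theta M}L+O(1).
\]
Now apply \eqref{eq:main}.
\end{proof}

The effect is large at sharp corners, since $\delta(\alpha)\sim\pi^2/(12\alpha)$ as $\alpha\to0$. The tip of the thin wedge used in \cite{GGN12} has an angle of about $3.13^\circ$. It alone contributes $2\delta/\pi\approx9.3$ to the mean value of $N^--N^+$.

The next result quantifies the oscillation observed in \cite{GGN12}. We say that a real function has at least $k$ sign changes if there are $k+1$ disjoint arcs, in order along $\Gamma$, on which it takes alternately positive and negative values on sets of positive measure.

\begin{corollary}
Suppose that $\cos3\delta_j\ne0$ for all $j$, which holds in particular if all angles are rational multiples of $\pi$. Then $\theta_n^+$ and $\theta_n^-$ each have at least $n-C$ sign changes.
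\end{corollary}

\begin{proof}
By \eqref{eq:delta}, $\cos3\delta(\alpha)=0$ if and only if $(1-\alpha/\pi)^2=(2k-1)/(2k)$ for an integer $k\ge1$. This fraction is not the square of a rational number.

Replace each $q_k$ in \eqref{eq:efun} by $q_n$. We find that $\theta_n$ is within $O(n^{-1/2})$ of a function $p$ of the form \eqref{eq:wave}, with $q=q_n$ and $|\mU(q_n)\mc-\mc|=O(n^{-1/2})$. Since $\cos3\delta_j\ne0$, the two equations at $v_j$ can be solved for the amplitudes on either adjacent edge in terms of those on the other. So for large $n$ the norm of $p$ is bounded below on every edge. Because $\theta_n$ is real, the same is true of $\Re p$.

Thus $\Re p$ has $Lq_n/\pi+O(1)=n+O(1)$ complete half periods $J$, each with $\|\Re p\|_{L^2(J)}^2\ge c/n$. If $\int_J\theta_n\Re p\le0$, then $\|\theta_n-\Re p\|^2_{L^2(J)}\ge c/n$. The total squared error is $O(1/n)$, so this happens for boundedly many $J$. On all the others, $\theta_n$ takes the sign of $\Re p$ on a set of positive measure.
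\end{proof}

\subsection{Effect of the shape: regular polygons}

For the regular $m$-gon of side $\ell$ we have $\delta_j=\delta=2\pi/(3(m^2-4))$. A discrete Fourier transform in $j$ splits $e^{-i(q\ell\mp\delta)}\mU^\pm(q)$ into $m$ blocks in $SU(2)$, with traces $2\cos3\delta\cos(2\pi k/m)$. The secular equation becomes
\begin{equation}\label{eq:regular}
\cos(q\ell\mp\delta)=\cos3\delta\,\cos\frac{2\pi k}m,\qquad k=0,\dots,m-1 .
\end{equation}
At $q\ell=\pm\delta$ the eigenvalues of $\mU^\pm$ form nonreal conjugate pairs, so $\Nt^\pm=0$ there. The numbering therefore starts with the first root above this point. In particular, $\omega_n^+-\omega_n^-\to2\delta/\ell$. For the square, the polygon whose eigenfunctions are plotted in \cite{GGN12}, we obtain the following.

\begin{corollary}
On a square of side $\ell$,
\[
\ell\,\omega_{4k+i}^\pm=\pi k+t_i\pm\frac\pi{18}+O(k^{-1}),\qquad
(t_0,t_1,t_2,t_3)=\Bigl(\frac\pi6,\frac\pi2,\frac\pi2,\frac{5\pi}6\Bigr).
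\]
For the upper sign the error is $O(k^{-4/3})$. For all large $n\equiv0,3\pmod4$, the eigenfunctions $\theta_n^+$ and $\theta_n^-$ have opposite parities under reflection in a diagonal, and hence are orthogonal.
\end{corollary}

\begin{proof}
The formula follows from \eqref{eq:main} and \eqref{eq:regular} with $\delta=\pi/18$ and $\nu=2/3$. It shows that $\omega_n^\pm$ is simple for large $n\equiv0,3\pmod4$. So $\theta_n^\pm$ is even or odd, and by \eqref{eq:efun} it has the parity of $p_n^\pm$. By \eqref{eq:phases}, there is a wave that is even at all vertices if $q\ell\pm2\delta\in\pi\mathbb{Z}$, and one that is odd at all vertices if $q\ell\mp4\delta\in\pi\mathbb{Z}$.

For $n=4k$ we have $\ell q_n^+=\pi k+4\delta$ and $\ell q_n^-=\pi k+2\delta$, so $\theta_n^+$ is odd and $\theta_n^-$ is even. For $n=4k-1$ we have $\ell q_n^+=\pi k-2\delta$ and $\ell q_n^-=\pi k-4\delta$, and the parities are interchanged.
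\end{proof}

Finally, the asymptotics carry enough information to recognize a regular polygon.

\begin{corollary}
Suppose that a polygon with at most $m$ vertices has the same eigenvalues $\mu_n$, or the same eigenvalues $\lambda_n$, as a regular $m$-gon. Then the two polygons are congruent.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Corollary~\ref{cor:mean}, the polygons have the same $L$ and $\Theta$. The numbers $t_j=1-\alpha_j/\pi\in(-1,1)$, padded with zeros to $m$ terms, have sum $2$. Moreover, $\Theta=\frac\pi6\sum_jt_j^2/(1-t_j^2)$. The function $t^2/(1-t^2)$ is strictly convex, so all $t_j$ equal $2/m$. The polygon therefore has $m$ equal angles.

Let $h_1$ and $h_2$ be the functions \eqref{eq:h} of the two polygons. The bounded harmonic function $\Im(h_1-h_2)$ has the boundary values $-\pi(\Nt_1-\Nt_2)$. By \eqref{eq:main}, their $L^1$ norm on $[Q,Q+1]$ tends to zero as $Q\to\infty$. By the Poisson formula, $\Im(h_1-h_2)\to0$ as $\Re q\to\infty$ on every horizontal line in the upper half plane. The series \eqref{eq:h} shows that this function is almost periodic on such lines, so it vanishes. Both $h_1$ and $h_2$ tend to zero at $i\infty$, and hence $h_1=h_2$.

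For a polygon with equal angles,
\[
\tr\mU^\pm(iy)=0,\qquad
\tr\mU^\pm(iy)^2=-2e^{\mp2i\delta}\sin^2(3\delta)\sum_je^{-2\ell_jy}.
\]
The higher terms of \eqref{eq:h} are $O(e^{-3\ell_{\min}y})$ as $y\to\infty$. Since $0<3\delta\le2\pi/5$, the decay rate of $h(iy)$ determines $\ell_{\min}$. Thus $\ell_{\min}=L/m$, and all sides are equal.
\end{proof}

\end{document}
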